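# Validating the Conditional Scores Lasso: Consistent Losses and Their Cost

Claude

*Autonomous unpublished manuscript*

*Abstract:* The conditional scores lasso corrects $\ell_1$-constrained logistic regression for normal measurement error with known covariance $\Sigma$, but it has no loss function by which fits can be compared. We characterize the smooth losses that are Fisher consistent for every design, and study their variance. Let $q=\beta'\Sigma\beta$. Under a mild design condition, and up to subexponential factors, the variance grows as $e^{q/8}$ for the conditional score and as $e^{q/4}$ for a bias-corrected exponential loss. The exponential loss is nevertheless optimal in two senses. First, among losses that are defined for all $\beta$ and ignore the covariates when $\beta=0$, every other loss is worse by an unbounded factor along some sequence $q\to\infty$. Second, for i.i.d. covariates with a positive density and i.i.d. errors, no consistent losses attain an exponent below $1/4$ with constants independent of the dimension, although exponents near $1/8$ are attainable in each fixed dimension. For bounded linear predictors, we also find the exact trade-off faced by a loss of the first kind that is restricted to a bounded parameter set and tuned to one value of $q$. Finally, for sub-Gaussian covariates and bounded candidates, hold-out validation with the exponential loss satisfies an oracle inequality.

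## 1. Introduction

Penalized regression is routinely applied to covariates that are measured with noise, gene expression data being a standard example. In the linear model, the bias of the squared error can be subtracted, and the corrected loss serves both to fit the lasso and to tune it (Loh and Wainwright (2012)). For generalized linear models, Sørensen, Frigessi and Thoresen (2015) proposed the conditional scores lasso, which combines the estimating equation of Stefanski and Carroll (1987) with projection onto an $\ell_1$-ball. Having no loss to cross-validate, they chose the radius by an elbow rule. Nghiem and Potgieter (2019) met the same difficulty, and remark that this choice is somewhat subjective.

Several substitutes for the logistic likelihood have been considered. Its score has no unbiased correction under normal errors (Stefanski (1989)), and the approximate likelihood of Hanfelt and Liang (1997) depends on a path of integration. Reweighted scores can be corrected, as shown by Huang and Wang (2001), Buzas (2009) and Chen, Hanfelt and Huang (2015). Buzas (2023) relates one such score to margin-based losses. These papers construct particular procedures, and we know of no lower bound covering all losses. We also mention Dimitriadis, Fissler and Ziegel (2020), who show, for vector-valued functionals and without measurement error, that the best loss can be less efficient than the best estimating equation.

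In this paper we ask: *Which loss functions remain valid for logistic regression with measurement error, and can any of them match the conditional score?* We first characterize the valid losses. One of them is a corrected form of the exponential loss of boosting (Friedman, Hastie and Tibshirani (2000)), and we show that it can replace the elbow rule. Its gradient is a reweighted score of the kind just cited, so we claim no novelty for the formula. Our main results, Theorems 2 and 3, concern its optimality. On the exponential scale its variance is the square of that of the conditional score. This cannot be avoided by a loss that is defined for all slopes and ignores the covariates in the intercept-only model. For i.i.d. designs with a positive density, it cannot be avoided by any loss uniformly in the number of covariates. We then consider losses on bounded parameter sets. All proofs are in the Supplementary Material.

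## 2. Model Setup

Let $y\in\{0,1\}$, $s=2y-1$ and $H(\eta)=(1+e^{-\eta})^{-1}$. The model is
$$
P(s\mid x)=H\{s(\mu+\beta'x)\},\qquad w=x+u,\qquad u\sim\mathcal N(0,\Sigma),
$$
where $x\in\mathbb R^p$ is unobserved, $u$ is independent of $(x,y)$, and $\Sigma$ is known and positive definite. For $\theta=(\mu,\beta)$ we write
$$
\eta=\mu+\beta'x,\qquad t=\mu+\beta'w,\qquad q=\beta'\Sigma\beta .
$$
Thus $q$ is the error variance of the linear predictor. The parameter set is $\Theta_Q=\{\theta:q<Q\}$, with $0<Q\le\infty$. Throughout, $Z$ is an independent standard normal variable.

A *loss* is a measurable function $L(\theta;s,w)$ that is continuously differentiable in $\theta$. We require that, for each $s$, $x$ and compact subset of $\Theta_Q$, the supremum of $|L|+\|\nabla_\theta L\|$ over that subset has finite mean at $w=x+u$. We put $R_s(\theta,x)=E\,L(\theta;s,x+u)$, and identify losses that agree for almost every $w$ at each $\theta$.

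**Definition 1.** *A loss is consistent if, for every $x$ and every $\theta^0\in\Theta_Q$, the function $\theta\mapsto\sum_sH(s\eta^0)R_s(\theta,x)$ is minimized at $\theta^0$, where $\eta^0=\mu^0+(\beta^0)'x$. It is unweighted if $L((\mu,0);s,w)$ does not depend on $w$.*

Consistency says that the truth minimizes the expected loss for every fixed design. This is the setting of the conditional score, which assumes nothing about the distribution of $x$. A loss is unweighted if it does not consult the covariates when none has been selected.

## 3. Consistent Loss Functions

### 3.1 Characterization

**Theorem 1.** *(a) A loss is consistent if and only if $R_s(\theta,x)=S_s(x,\mu+\beta'x)$, where*
$$
\partial_\eta S_s(x,\eta)=-\frac s2\,e^{-s\eta/2}A(x,\eta)\tag{3.1}
$$
*for a function $A\ge0$. The function $A$ determines $L$ up to an additive function of $(s,w)$.*

*(b) If a consistent loss is unweighted, then $S_s$ and $A$ depend on $\eta$ only. For $\beta\ne0$ we have $L(\theta;s,w)=\ell_s(t,q)$, where $\ell_s(\cdot,q)$ is the almost everywhere unique solution of*
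$$
E\,\ell_s(\eta+\sqrt qZ,q)=S_s(\eta),\qquad\eta\in\mathbb R.\tag{3.2}
$$

Every consistent loss is therefore a bias correction of a proper scoring rule. The important restriction is that $A$ cannot depend on $q$. An estimating equation may be reweighted differently at each parameter value, but a loss must use the same $A$ at all of them.

Taking $A=1$ gives the *corrected exponential loss*
$$
L_{\exp}(\theta;s,w)=\exp\left\{-\tfrac12s(\mu+\beta'w)-\tfrac18\beta'\Sigma\beta\right\},\tag{3.3}
$$
for which $S_s=e^{-s\eta/2}$. We call a loss *equivalent* to $L_{\exp}$ if it is a positive multiple of it plus a function of $s$.

### 3.2 Choosing the Constraint Parameter

The loss (3.3) tends to zero as $\beta$ grows along any ray, so it should not be minimized without a constraint. It can, however, compare bounded candidates. Let $x$ be random and put $\|\theta\|^2=E(\mu+\beta'x)^2$. The excess risk under the true parameter $\theta^0$ is
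$$
\mathcal E(\theta)=E\left[\operatorname{sech}(\eta^0/2)\left\{\cosh\big((\eta-\eta^0)/2\big)-1\right\}\right].
$$

**Proposition 1.** *Assume that $\beta'\Sigma\beta\le K^2\|\theta\|^2$ and $E\exp\{\eta^2/(K^2\|\theta\|^2)\}\le2$ for all $\theta\ne0$. Let $\theta^0$ and the candidates $\theta_1,\dots,\theta_M$ have norm at most $B$. Let $\hat\theta$ be a candidate minimizing the average of $L_{\exp}$ over $n$ i.i.d. observations independent of the candidates. There is a constant $C=C(K,B)$ such that*
$$
C^{-1}\|\theta_k-\theta^0\|^2\le\mathcal E(\theta_k)\le C\|\theta_k-\theta^0\|^2,
$$
*and, for $0<\varepsilon\le1$ and $1\le z\le n$,*
$$
\mathcal E(\hat\theta)\le(1+\varepsilon)\min_k\mathcal E(\theta_k)+\frac{Cz}{\varepsilon n}
$$
*with probability at least $1-M(2e^{-z}+z^2/n)$.*

The candidates may be conditional scores lasso fits on a training sample, over a grid of constraint values. The remainder does not depend on $p$, and the fitting algorithm need not have converged.

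## 4. Cost of Using a Loss Function

From now on, $\theta$ is the true parameter and $x$ is random. We measure the precision of a loss by the usual sandwich ratio.

**Definition 2.** *The variance factor of a consistent loss is $V=E(\partial_\mu L)^2/J^2$, where*
$$
J=\tfrac14E\{A(x,\eta)\operatorname{sech}(\eta/2)\}
$$
*is the mean second derivative in $\mu$ of the conditional risk. We set $V=\infty$ unless $0<J<\infty$.*

To first order, a small shift $h$ in the intercept raises the average validation loss by one standard deviation when $n=4V/h^2$. The intercept component of the conditional score is $\psi=y-H(t+sq/2)$, and the corresponding ratio is $V_{\rm cs}=E\psi^2/(E\,\partial_\mu\psi)^2$.

**Proposition 2.** *For every covariate distribution,*
$$
V_{\exp}=\frac{4e^{q/4}}{\{E\operatorname{sech}(\eta/2)\}^2},\qquad
V_{\rm cs}=\frac{4e^{q/8}}{E\{\operatorname{sech}(\eta/2)\operatorname{sech}((\eta+\sqrt qZ)/2)\}}.
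$$
*Suppose that $\beta_j=0$, that $0<Ex_j^2<\infty$, and that $(x_j,u_j)$ is centered and independent of the other covariates and errors. For any unweighted consistent loss, and for the conditional score, the sandwich ratio for $\beta_j$ then equals the variance factor times $Ew_j^2/(Ex_j^2)^2$.*

The variance factor thus also measures how hard it is to reject a false positive. To let $q$ grow, we need a condition on the design.

**Definition 3.** *A family of true parameters and covariate distributions, indexed by $q\ge1$, satisfies the Design Condition (DC) if there is a constant $K$ such that*
$$
P(-K\le s\eta\le K\sqrt q)\ge1/K\qquad\text{for each fixed }s=\pm1\text{ and all }q.
$$

The DC holds if the distribution of $\eta$ is fixed. It also holds if the intercept and covariate distribution are fixed and $\beta$ grows along a ray on which $\beta'x$ takes both signs. No moments are required. Under the DC, Proposition 2 gives
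$$
\log V_{\exp}=q/4+O(\sqrt q),\qquad\log V_{\rm cs}=q/8+O(\sqrt q).
$$
The difference matters at the values used in the logistic simulations of Sørensen et al. (2015). There the mean of $q$ is $25$ or $50$, at which $e^{q/8}$ is about $23$ or $518$.

### 4.1 Unweighted Losses

**Theorem 2.** *Let $L$ be an unweighted consistent loss on $\Theta_\infty$ that is not equivalent to $L_{\exp}$.*

*(a) Under the DC,*
$$
\limsup_{q\to\infty}V/V_{\exp}=\infty.
$$

*(b) If $L$ is bounded below, then $V>V_{\exp}$ whenever $q>0$ and the distribution of $\eta$ is symmetric about zero.*

Part (a) shows that $1/4$ is the smallest exponent in this class, and that only one loss attains $V_{\exp}$ up to a constant factor. It covers losses that are unbounded below, as the corrected squared error is in the linear model. Part (b) is an exact comparison at every $q$.

The reason for (a) is that $A$ must be an entire function. The curvature $J$ is governed by $A$ near zero, whereas the variance of the gradient is governed by $A$ near $\pm q/2$. To improve on a constant, $A$ would have to decay along the real axis in both directions. This forces growth off the axis, which the variance also detects.

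### 4.2 Arbitrary Losses in High Dimensions

A loss can escape Theorem 2 by downweighting observations with large covariates.

**Proposition 3.** *For $m>1$, the loss*
$$
L_{\exp}(\theta;s,w)\exp\left\{-\frac{(w+s\Sigma\beta/2)'\Sigma^{-1}(w+s\Sigma\beta/2)}{2(m-1)}\right\}
$$
*is consistent on $\Theta_\infty$. For $\mu=0$, fixed $p$ and a fixed covariate distribution,*
$$
\log V\le\frac{mq}{4(m+1)}+O(\sqrt q)\qquad\text{as }q\to\infty.
$$
*At $\theta=0$, however, $V/V_{\exp}\ge\{m^2/(m^2-1)\}^{p/2}$.*

As $m\downarrow1$, the exponent approaches that of the conditional score. The constant is exponential in $p$, which rules this loss out in the settings where the lasso is used. The next result shows that some deterioration with $p$ is unavoidable, even when at most one covariate is relevant.

**Theorem 3.** *Let the covariates be i.i.d. with a fixed density that is positive on $\mathbb R$, and let $\Sigma=\sigma^2I_p$ with $\sigma$ fixed. For each $p$, let $L_p$ be any consistent loss on $\Theta_{Q_p}$, where $Q_p\to\infty$. Let $\Lambda_p(q)$ be the supremum of $V/V_{\exp}$ over parameters with $|\mu|\le1$, at most one nonzero slope, and $\beta'\Sigma\beta=q$. Put $\Lambda(q)=\limsup_{p\to\infty}\Lambda_p(q)$.*

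*If $\Lambda(0)<\infty$ and $\limsup_{q\to\infty}\Lambda(q)<\infty$, then*
$$
\Lambda(q)\ge1\qquad\text{for every }q\ge0.
$$
*In particular, no bound $V\le Ce^{cq}$ with $c<1/4$ holds over these parameters with $C$ and $c$ independent of $p$.*

In this limit, any improvement on the exponential loss at a single value of $q$ is paid for by an unbounded factor elsewhere. The conditional score is under no such constraint, since $V_{\rm cs}$ does not involve $p$.

### 4.3 Bounded Parameter Sets

A second way around Theorem 2 is to define the loss only for $q<m$. An example is
$$
L(\theta;s,w)=\Phi\left(-\frac{st+m/2}{\sqrt{m-q}}\right),\tag{4.1}
$$
where $\Phi$ is the standard normal distribution function. This is the bias correction of the Gaussian loss of Buzas (2023). It matches the exponent of the conditional score near $q=m$. Our last result gives the exact cost of doing so.

**Theorem 4.** *Let $\eta$ have a fixed distribution with bounded support. Let $L_k$ be unweighted consistent losses on $\Theta_{Q_k}$, with variance factors $V_k(q)$. Suppose that $q_k<Q_k$, $q_k\to\infty$ and $\log V_k(q_k)\le\{1/8+o(1)\}q_k$. Then*
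$$
\liminf_{k\to\infty}\frac{\log V_k(rq_k)}{rq_k}\ge\frac1{4(1+r)}\qquad\text{for }0<r<1.\tag{4.2}
$$
*For $r>1$ the ratio tends to infinity, provided $rq_k<Q_k$. The losses (4.1) with $m=q_k+1$ satisfy the hypotheses, and attain equality in (4.2) for all $0<r<1$.*

## 5. Discussion

The conditional scores lasso can be tuned on held-out data, under the conditions of Proposition 1. Our lower bounds suggest keeping the two tasks separate, with the conditional score used for fitting and the corrected exponential loss for validation. Without measurement error, the logistic likelihood is both a loss and the source of the best estimating equation. With it, and within the classes covered by Theorems 2 and 3, insisting on a loss doubles the exponent of the variance.

The lower bounds concern local variances, and are not bounds on finite-sample selection probabilities. Theorem 2(a) holds along a sequence of values of $q$, and Theorem 3 gives no rate in $p$. The proof of Theorem 1 uses the fact that the response is binary, so the corresponding question for Poisson regression remains open.

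# Supplementary Material

## S1. Preliminaries

Constants $C$ may change from line to line. We use completeness of the normal location family: if $Eg(x+u)=0$ for all $x$, then $g=0$ almost everywhere. For $g\ge0$, the set of $x$ at which $Eg(x+u)<\infty$ is convex, by Hölder's inequality. Finiteness almost everywhere therefore implies finiteness everywhere. We also use
$$
E\exp\{-(a+\sqrt\tau Z)^2/c\}=\sqrt{\frac c{c+2\tau}}\exp\left(-\frac{a^2}{c+2\tau}\right).\tag{S.1}
$$

Let $F$ be entire and nonnegative on $\mathbb R$, let $q>0$, and let $\eta$ have distribution $P$. Define
$$
N_q(a)=\sup_{z\in\mathbb C}|F(z)|^2e^{-|z-a|^2/q},\qquad
\bar F=\frac{E\{F(\eta)\operatorname{sech}(\eta/2)\}}{E\operatorname{sech}(\eta/2)},
$$
$$
\rho(F;q,P)=\bar F^{-2}\,E\sum_{s=\pm1}H(s\eta)N_q(\eta+sq/2),
$$
with $\rho=\infty$ unless $0<\bar F<\infty$. The functional $\rho$ is unchanged when $F$ is rescaled, and equals $1$ for positive constants. When $\rho<\infty$, taking $z=\eta$ in the supremum gives
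$$
EF(\eta)^2\le e^{q/4}\rho(F;q,P)\,\bar F^2.\tag{S.2}
$$

The first lemma rests on the bound of Chapman and Robbins (1951) with a complex shift, which is also the pointwise bound in the space of Bargmann (1961).

**Lemma 1.** *Fix $\theta$ with $q>0$. Suppose that, for all $x$ and $s=\pm1$, the variable $g_s(x+u)$ is integrable with mean $-(s/2)e^{-s\eta/2}F(\eta)$, where $F\ge0$. Then $F$ extends to an entire function. If $J=\frac14E\{F(\eta)\operatorname{sech}(\eta/2)\}$ is positive and finite, then under the model with parameter $\theta$,*
$$
Eg_s(w)^2/J^2\ge V_{\exp}\,\rho(F;q,P).
$$

*Proof.* Fix $x$ and $s$, and shift $x$ by $h\Sigma\beta/q$. With $z=\eta+h$, the normal likelihood ratio gives
$$
-\frac s2e^{-sz/2}F(z)=E\left[g_s(x+u)\exp\left(\frac{h\beta'u}q-\frac{h^2}{2q}\right)\right].
$$
The right side converges absolutely for all real $h$, and is thus entire in $h$. For complex $h$, the squared modulus of the exponential has mean $e^{|h|^2/q}$. By the Cauchy-Schwarz inequality,
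$$
Eg_s(x+u)^2\ge\tfrac14|F(z)|^2e^{-s\operatorname{Re}z-|z-\eta|^2/q}
=\tfrac14e^{q/4-s\eta}|F(z)|^2e^{-|z-\eta+sq/2|^2/q}.
$$
Take the supremum over $z$, multiply by $H(s\eta)$, and use $H(s\eta)e^{-s\eta}=H(-s\eta)$. Summing over $s$ and averaging over $x$ yields $Eg_s(w)^2\ge\frac14e^{q/4}\rho\bar F^2$. Since $J=\frac14\bar F\,E\operatorname{sech}(\eta/2)$, the formula for $V_{\exp}$ in Proposition 2 completes the proof. $\square$

**Lemma 2.** *Let $F$ be entire and nonnegative on $\mathbb R$, and let the distributions $P_q$ of $\eta$ satisfy the DC. If $\rho(F;q,P_q)$ is bounded over all large integers $q$, then $F$ is constant.*

*Proof.* Write $\bar F_q$ for $\bar F$ under $P_q$, and let $q$ be a large integer.

*Step 1: a pointwise bound.* On the event in the DC, $H(s\eta)\ge H(-K)$. Hence, for each $s$, there is a point $\eta_s$ with $|\eta_s|\le K\sqrt q$ and $N_q(\eta_s+sq/2)\le C\bar F_q^2$. Since $|z-\eta_s-sq/2|^2\le2|z-sq/2|^2+2K^2q$, we obtain
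$$
|F(z)|\le C\bar F_q\exp(|z-sq/2|^2/q),\qquad z\in\mathbb C,\ s=\pm1.\tag{S.3}
$$

*Step 2: polynomial growth on the real line.* Put $M(r)=\max_{-r\le a\le r}F(a)$. We have $e^{-|a|}\le\operatorname{sech}a\le2e^{-|a|}$, so the DC gives
$$
E\operatorname{sech}(\eta/2)\ge K^{-1}e^{-K\sqrt q/2}.\tag{S.4}
$$
By (S.2) and (S.4), the event $|\eta|>q/3$ contributes at most
$$
C\exp(q/8-q/6+K\sqrt q/2)\,\bar F_q\le\bar F_q/2
$$
to $\bar F_q$. Thus $\bar F_q\le2M(q/3)$.

For real $a$ with $|a|$ large, apply (S.3) with $q=\lceil2|a|\rceil$ and $s=\operatorname{sign}(a)$. This gives $F(a)\le CM(3|a|/4)$, and hence $M(r)\le CM(3r/4)$ for all large $r$. Iterating, $M(r)\le C(1+r)^d$ for some integer $d\ge0$. In particular, $\bar F_q\le Cq^d$.

*Step 3: $F$ is a polynomial.* For large complex $z$, take $q=\lceil2|z|\rceil$ and choose $s$ with $s\operatorname{Re}z\ge0$. Then
$$
|z-sq/2|^2/q\le2(|z|-|\operatorname{Re}z|)+1\le2(\operatorname{Im}z)^2/|z|+1.
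$$
After enlarging $C$ to cover small $z$, (S.3) gives
$$
|F(z)|\le C(1+|z|)^d\exp\{2(\operatorname{Im}z)^2/|z|\},\qquad z\ne0.
$$
For $0<\varepsilon<1$, consider $G_\varepsilon(z)=F(z)(z+i)^{-d}e^{i\varepsilon z}$ in the closed upper half-plane. Where $\operatorname{Im}z\le\varepsilon|z|/2$, we have $|G_\varepsilon|\le C$, with $C$ independent of $\varepsilon$. The remaining region is a sector of opening less than $\pi$, in which $|G_\varepsilon(z)|\le Ce^{2|z|}$. By the Phragmén-Lindelöf theorem, $|G_\varepsilon|\le C$ there too.

Letting $\varepsilon\downarrow0$ gives $|F(z)|\le C(1+|z|)^d$ in the upper half-plane, and by reflection in the lower one. By Liouville's theorem, $F$ is a polynomial.

*Step 4: the degree is zero.* Let the degree be $k$. The event $|\eta|\le2K\sqrt q$ contributes at most $Cq^{k/2}$ to $\bar F_q$. By (S.4), its complement contributes at most
$$
Ce^{K\sqrt q/2}\sup_{r\ge2K\sqrt q}r^ke^{-r/2},
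$$
which tends to zero. Now (S.3) gives $F(q/2)\le Cq^{k/2}$. Since $F(q/2)$ is of order $q^k$, we must have $k=0$. $\square$

## S2. Proof of Theorem 1

*Part (a).* We use the tangent line argument of Savage (1971). Let $L$ be consistent, fix $x$, and put $S_s(x,\eta)=R_s((\eta,0),x)$. For $\pi=H(\eta)$, define
$$
G(\pi)=\pi S_+(x,\eta)+(1-\pi)S_-(x,\eta).
$$
For any $\theta$, consistency at the intercept-only parameters shows that the line
$$
\pi\mapsto\pi R_+(\theta,x)+(1-\pi)R_-(\theta,x)
$$
lies above $G$. Consistency at $\theta$ itself shows that it touches $G$ at $\pi=H(\mu+\beta'x)$.

Hence $G$ is concave, and $S_+-S_-$ is a supergradient. This supergradient is continuous, so $G$ is differentiable and has only one supporting line at each point. It follows that $R_s(\theta,x)=S_s(x,\mu+\beta'x)$.

The first-order condition $\sum_sH(s\eta)\partial_\eta S_s=0$ is (3.1) for some function $A$, continuous in $\eta$. By concavity,
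$$
0\ge\partial_\eta(S_+-S_-)=-A\cosh(\eta/2),
$$
so $A\ge0$.

Conversely, (3.1) implies
$$
\partial_\eta\sum_sH(s\eta^0)S_s(x,\eta)=\tfrac12A(x,\eta)\operatorname{sech}(\eta^0/2)\sinh\{(\eta-\eta^0)/2\}.
$$
This proves consistency, and also the expression for $J$ in Definition 2. Finally, $A$ determines $R_s(\theta,x)-R_s(0,x)$, and by completeness it determines $L(\theta;s,w)-L(0;s,w)$.

*Part (b).* For an unweighted loss, $S_s(x,\eta)$ is free of $x$ by its definition. Fix $\theta$ with $\beta\ne0$, and choose coordinates in which $\Sigma=I$ and $\beta=\sqrt q\,e_1$. Let $\tilde L(w_1)$ be the average of $L(\theta;s,w)$ over standard normal $w_2,\dots,w_p$. Then
$$
E\tilde L(x_1+u_1)=S_s(\mu+\sqrt qx_1)=R_s(\theta,x)
$$
for all $x$. By completeness, $L=\tilde L$ almost everywhere. Thus $L$ is a function of $t$ solving (3.2), and completeness in one dimension gives uniqueness. $\square$

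## S3. Proof of Proposition 1

Condition on the candidates. Fix one of them, $\theta$, and put $\Delta=\eta-\eta^0$ and $d=\|\theta-\theta^0\|$. We may assume $d>0$. The assumptions give $\|\Delta\|_{L^8}\le Cd$. They also bound each exponential moment of $\eta$ and $t$ uniformly over parameters of norm at most $2B$. Since
$$
\Delta^2/8\le\cosh(\Delta/2)-1\le\Delta^2\cosh(\Delta/2)/8,
$$
the Cauchy-Schwarz inequality gives $\mathcal E(\theta)\le Cd^2$ and
$$
d^4\le E\{\Delta^2\operatorname{sech}(\eta^0/2)\}\,E\{\Delta^2\cosh(\eta^0/2)\}\le Cd^2\mathcal E(\theta).
$$
This proves the first claim.

Along the segment $\theta_a=\theta^0+a(\theta-\theta^0)$, $0\le a\le1$, the derivative of the loss is
$$
-L_{\exp}(\theta_a)\left[\tfrac s2\{\Delta+(\beta-\beta^0)'u\}+\tfrac14\beta_a'\Sigma(\beta-\beta^0)\right].
$$
The two factors have $L^8$ norms at most $C$ and $Cd$. Hence
$$
L_{\exp}(\theta)-L_{\exp}(\theta^0)=\mathcal E(\theta)+Cd\,\xi,\qquad E\xi=0,\quad E\xi^4\le1.
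$$

Truncate $n$ independent copies of $\xi$ at $T=\sqrt{n/z}\ge1$. The probability that any copy changes is at most $n/T^4=z^2/n$, and the expectation changes by at most $T^{-3}\le\sqrt{z/n}$. By Bernstein's inequality, the average of the copies is at most $4\sqrt{z/n}$ in absolute value, except with probability $2e^{-z}+z^2/n$.

By a union bound, with the stated probability, every empirical loss difference is within
$$
C\sqrt{\mathcal E(\theta_k)z/n}\le\frac\varepsilon3\mathcal E(\theta_k)+\frac{C'z}{\varepsilon n}
$$
of $\mathcal E(\theta_k)$. Comparing $\hat\theta$ with the best candidate, and using $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$, completes the proof. $\square$

## S4. Proof of Proposition 2

We have $\partial_\mu L_{\exp}=-(s/2)L_{\exp}$, whose second moment given $(x,s)$ is $\frac14e^{-s\eta+q/4}$. Since $\sum_sH(s\eta)e^{-s\eta}=1$ and $A=1$, the formula for $V_{\exp}$ follows.

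Put $T=t+sq/2$, and let $\phi_q$ be the $\mathcal N(0,q)$ density. For $q>0$, the joint density of $(s,T)$ given $x$ is
$$
H(s\eta)\phi_q(T-\eta-sq/2)=\tfrac12e^{-q/8}\operatorname{sech}(\eta/2)\,e^{sT/2}\phi_q(T-\eta).
$$
Thus $P(y=1\mid T,x)=H(T)$, and $E\psi^2=-E\,\partial_\mu\psi=EH'(T)$. Integrating $H'(T)=\frac14\operatorname{sech}^2(T/2)$ against this density gives $V_{\rm cs}$. The case $q=0$ is immediate.

For the last claim, note that $(\Sigma\beta)_j=0$. For an unweighted loss, $\partial_\mu L$ is unbiased for $S_s'(\eta)$, so it is a function of $(s,t)$ by the argument for Theorem 1(b). Both $\partial_{\beta_j}L$ and $w_j\partial_\mu L$ are then unbiased for $x_jS_s'(\eta)$, and they agree by completeness. The second moment of the gradient is therefore multiplied by $Ew_j^2$, and the curvature by $Ex_j^2$.

The $j$th component of the conditional score is $\psi\{w_j+y(\Sigma\beta)_j\}$. Its second moment is $Ew_j^2\,EH'(T)$. Its derivative in $\beta_j$ has mean
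$$
-Ew_j^2\,EH'(T)+\Sigma_{jj}E(y\psi)=-Ex_j^2\,EH'(T).\qquad\square
$$

## S5. Proof of Theorem 2

Lemma 1 applies with $g_s=\partial_\mu L$ and $F=A$. Hence $A$ is entire and $V/V_{\exp}\ge\rho(A;q,P)$. If $A\equiv0$, then $V=\infty$. If $A$ is a positive constant, then $L$ is equivalent to $L_{\exp}$ by Theorem 1. We may therefore assume that $A$ is not constant.

*Part (a).* By Lemma 2, $\limsup_{q\to\infty}\rho(A;q,P_q)=\infty$.

*Part (b).* Adding a constant, assume $L\ge0$. For $0<q<q'$, the function
$$
t\mapsto E\ell_-(t+\sqrt{q'-q}\,Z,q')
$$
solves (3.2). It is thus a smooth version of $\ell_-(\cdot,q)$, and does not depend on $q'$. These versions form a nonnegative solution of $\partial_q\ell+\frac12\partial_t^2\ell=0$ on $\mathbb R\times(0,\infty)$.

Widder (1963) proved that every nonnegative solution of $\partial_\tau f=\partial_t^2f$ on $\mathbb R\times(-\infty,0)$ has the form $\int e^{at+a^2\tau}\,d\nu(a)$ for a nonnegative measure $\nu$. Taking $\tau=-q/2$ and using (3.2), we get
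$$
S_-(\eta)=\int e^{a\eta}\,d\nu(a).
$$
By (3.1), $S_-$ is nondecreasing, so $\nu$ has no mass on $(-\infty,0)$. Consequently
$$
A(\eta)=2\int_{[0,\infty)}a\,e^{(a-1/2)\eta}\,d\nu(a).
$$
As $A$ is not constant, it is strictly convex. Its even part $A_e$ is then strictly convex and increasing on $[0,\infty)$.

Assume $V<\infty$. From $N_q(a)\ge A(a)^2$, Jensen's inequality and the symmetry of $\eta$,
$$
\begin{aligned}
\rho^{1/2}\bar A&\ge E\sum_sH(s\eta)A(\eta+sq/2)\\
&=E\{H(|\eta|)A_e(|\eta|+q/2)+H(-|\eta|)A_e(|\eta|-q/2)\}\\
&>EA_e\{|\eta|+(q/2)\tanh(|\eta|/2)\}\ \ge\ EA_e(\eta).
\end{aligned}
$$
By symmetry, $\bar A=E\{A_e(\eta)\operatorname{sech}(\eta/2)\}/E\operatorname{sech}(\eta/2)$. This is at most $EA_e(\eta)$, because $A_e$ increases and $\operatorname{sech}$ decreases with $|\eta|$. Hence $\rho>1$. $\square$

## S6. Proof of Proposition 3

Write $\|x\|_*^2=x'\Sigma^{-1}x$, and multiply the loss by $\{m/(m-1)\}^{p/2}$, which leaves $V$ unchanged. We use the identity
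$$
E\{e^{a\beta'u-a^2q/2}f(u)\}=Ef(u+a\Sigma\beta).
$$
With $a=-s/2$, it combines with (S.1) to give $R_s=e^{-s\eta/2}e^{-\|x\|_*^2/(2m)}$. By Theorem 1 the loss is consistent, with $A=e^{-\|x\|_*^2/(2m)}$.

With $a=-s$ and $c_m=m/\sqrt{m^2-1}$, we obtain in the same way
$$
E\{(\partial_\mu L)^2\mid x,s\}=\tfrac14c_m^p\exp\left\{-s\eta+\frac q4-\frac{\|x-s\Sigma\beta/2\|_*^2}{m+1}\right\}.
$$
For $\mu=0$, it follows that
$$
E(\partial_\mu L)^2=\tfrac14c_m^p\,e^{mq/\{4(m+1)\}}\,
E\left[e^{-\|x\|_*^2/(m+1)}\frac{\cosh\{\eta/2-\eta/(m+1)\}}{\cosh(\eta/2)}\right].
$$
The last expectation is at most $1$. Since $|\eta|\le\sqrt q\|x\|_*$, restricting $x$ to a bounded set of positive probability gives $J\ge C^{-1}e^{-C\sqrt q}$. This proves the upper bound. At $\theta=0$,
$$
V/V_{\exp}=c_m^p\,Ee^{-\|x\|_*^2/(m+1)}/(EA)^2\ge c_m^p\,EA^2/(EA)^2\ge c_m^p.\qquad\square
$$

## S7. Proof of Theorem 3

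Let $A_p(x,\eta)$ be the function associated with $L_p$ by Theorem 1. We find a coordinate on which $A_p$ hardly depends, place the signal there, and apply Lemma 2 to a limit.

*Step 1: choice of a coordinate.* Put $a_p(\eta)=EA_p(x,\eta)$. At the parameter $(\eta,0)$, Jensen's inequality given $(x,s)$ shows that $E(\partial_\mu L_p)^2\ge\frac14EA_p(x,\eta)^2$. Since $\Lambda(0)<\infty$, for large $p$ and all $|\eta|\le1$ we have $0<a_p(\eta)<\infty$ and
$$
1\le EA_p(x,\eta)^2/a_p(\eta)^2\le\Lambda_p(0)\le C.
$$
In particular $\Lambda(0)\ge1$.

Let $A_{p,j}(\xi,\eta)$ be the integral of $A_p$ over all covariates except $x_j=\xi$. By independence,
$$
\sum_{j=1}^p\operatorname{var}A_{p,j}(x_j,\eta)\le\operatorname{var}A_p(x,\eta).
$$
Hence there is an index $j=j(p)$ with
$$
\int_{-1}^1E\left\{\frac{A_{p,j}(x_j,\eta)}{a_p(\eta)}-1\right\}^2d\eta\le\frac{2C}p.
$$
The density of $x_j$ is fixed and positive. Along a subsequence, therefore,
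$$
A_{p,j}(\xi,\eta)/a_p(\eta)\to1\quad\text{for almost every }(\xi,\eta)\in\mathbb R\times[-1,1].\tag{S.5}
$$

*Step 2: reduction to one dimension.* Fix $q_*>0$. We may assume $\Lambda(q_*)<\infty$. Let $\mathcal Q$ consist of $q_*$ and all sufficiently large integers, so that $\Lambda$ is bounded on $\mathcal Q$. For $q\in\mathcal Q$, put $b=\sqrt q/\sigma$ and
$$
F_{p,q}(\eta)=A_{p,j}\{(\eta-\mu)/b,\ \eta\}.
$$
The map $(\mu,\eta)\mapsto((\eta-\mu)/b,\eta)$ is a linear bijection, and $\mathcal Q$ is countable. By (S.5) and Fubini's theorem, we can fix one $\mu\in[-1,1]$ such that, for all $q\in\mathcal Q$,
$$
F_{p,q}(\eta)/a_p(\eta)\to1\quad\text{for almost every }\eta\in[-1,1].\tag{S.6}
$$
Let $P_q$ be the distribution of $\mu+bx_j$. It does not depend on $p$, and the family $(P_q)_{q\ge1}$ satisfies the DC.

Take $\theta=(\mu,be_j)$, with $p$ so large that $V<\infty$. Let $g_s(w_j)$ be the integral of $\partial_\mu L_p(\theta;s,w)$ over the other coordinates of $w$. For each $s$, the mean of $|\partial_\mu L_p(\theta;s,w)|$ given $x_j=\xi$ is finite for almost every $\xi$, and hence for every $\xi$, as noted in S1. By Fubini's theorem, $g_s$ satisfies the hypothesis of Lemma 1 in one dimension, with $F=F_{p,q}$.

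The other coordinates of $w$ are independent of $(s,w_j)$. Integrating them out therefore leaves $J$ unchanged and does not increase the second moment. Thus $F_{p,q}$ is entire, and
$$
\rho(F_{p,q};q,P_q)\le\Lambda_p(q).\tag{S.7}
$$

*Step 3: passage to the limit.* Fix $q\in\mathcal Q$ and put $G_{p,q}=F_{p,q}/\bar F_{p,q}$. Since $P_q([-1,1])>0$, (S.7) provides points $\eta_p\in[-1,1]$ with
$$
|G_{p,q}(z)|^2\le C\exp(|z-\eta_p-q/2|^2/q),
$$
where $C$ does not depend on $p$. By Montel's theorem and a diagonal argument, there is a further subsequence along which $G_{p,q}\to G_q$ locally uniformly, for every $q\in\mathcal Q$.

By (S.2), the functions $G_{p,q}$ are bounded in $L^2(P_q)$. They are thus uniformly integrable, so $\bar G_q=1$ and $G_q\not\equiv0$. The supremum defining $N_q$ is lower semicontinuous under pointwise convergence. Fatou's lemma now gives
$$
\rho(G_q;q,P_q)\le\Lambda(q).
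$$

For $q,q'\in\mathcal Q$, (S.6) shows that $\bar F_{p,q'}/\bar F_{p,q}$ converges to $G_q(\eta)/G_{q'}(\eta)$ for almost every $\eta\in[-1,1]$. This ratio is therefore constant. By analyticity, all the $G_q$ are positive multiples of one entire function $G$, and
$$
\rho(G;q,P_q)\le\Lambda(q)\qquad\text{for all }q\in\mathcal Q.
$$
Lemma 2 shows that $G$ is constant. Hence $\Lambda(q_*)\ge\rho(G;q_*,P_{q_*})=1$.

Finally, $V_{\exp}\ge4e^{q/4}$. A bound $V\le Ce^{cq}$ with $c<1/4$ would make $\Lambda$ bounded with $\Lambda(q)\to0$, which we have just excluded. $\square$

## S8. Proof of Theorem 4

*Lower bound.* Suppose $|\eta|\le b$. Let $A_k$ be associated with $L_k$, and let $\eta_k$ maximize it on $[-b,b]$. For large $k$ we have $0<\bar A_k\le A_k(\eta_k)$.

Let $1\le q<Q_k$. By Lemma 1 and $V_{\exp}\ge4e^{q/4}$, for each $s$ there is a point $a\in[-b,b]$ with
$$
N_q(a+sq/2)\le CV_k(q)e^{-q/4}A_k(\eta_k)^2.
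$$
Choosing $s$ with $s\operatorname{Re}z\ge0$, and expanding the square in the definition of $N_q$, we find
$$
\log\left|\frac{A_k(\eta_k+z)}{A_k(\eta_k)}\right|^2\le\log V_k(q)+\frac{|z|^2}q-|\operatorname{Re}z|+C\left(1+\frac{|z|}q\right),
$$
where $C$ depends only on $b$.

For $\zeta=\xi+i\upsilon$, define the subharmonic function
$$
U_k(\zeta)=\frac1{q_k}\log\left|\frac{A_k(\eta_k+q_k\zeta)}{A_k(\eta_k)}\right|^2+\operatorname{Re}\zeta^2,
$$
which satisfies $U_k(0)=0$. Taking $q=rq_k$ above gives
$$
U_k(\zeta)\le\frac{\log V_k(rq_k)}{q_k}+\left(\frac1r+1\right)\xi^2+\left(\frac1r-1\right)\upsilon^2-|\xi|+\frac{C_r(1+|\zeta|)}{q_k}.\tag{S.8}
$$

First take $r=1$. On the lines $|\xi|=1/4$ we have $2\xi^2-|\xi|=-1/8$. On these lines, therefore, $U_k\le\varepsilon_k+C_1(1+|\zeta|)/q_k$ for some $\varepsilon_k\downarrow0$. For a sufficiently large constant $C'$, the subharmonic function
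$$
U_k(\zeta)-(C'/q_k)\cos\xi\cosh\upsilon
$$
is at most $\varepsilon_k$ on both lines, and by (S.8) it tends to $-\infty$ as $|\upsilon|\to\infty$ between them. The maximum principle shows that $U_k\le o(1)$, uniformly on bounded subsets of the strip $|\xi|\le1/4$.

Let $D$ be a closed disc in the open strip. We claim that
$$
\liminf_{k\to\infty}\max_DU_k\ge0.
$$
This is clear if $0\in D$. Otherwise, take a rectangle in the strip whose interior contains $D$ and $0$. Let $\omega>0$ be the harmonic measure of $\partial D$ at $0$, in the rectangle with $D$ removed. If $U_k\le-\delta<0$ on $D$ along a subsequence, then $0=U_k(0)\le-\omega\delta+o(1)$, a contradiction.

Apply the claim to (S.8), and shrink $D$ to a point. For all $|\xi|<1/4$ and all real $\upsilon$,
$$
\liminf_{k\to\infty}\frac{\log V_k(rq_k)}{q_k}\ge|\xi|-\left(\frac1r+1\right)\xi^2+\left(1-\frac1r\right)\upsilon^2.
$$
For $r<1$, the choice $\upsilon=0$ and $\xi=r/\{2(1+r)\}<1/4$ gives (4.2). For $r>1$, let $\upsilon\to\infty$.

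*Attainment.* The loss (4.1) is unweighted, and $R_s=\Phi\{-(s\eta+m/2)/\sqrt m\}$. Thus (3.1) holds with
$$
A(\eta)=2(2\pi m)^{-1/2}\exp\{-m/8-\eta^2/(2m)\},
$$
and the loss is consistent on $\Theta_m$. By (S.1),
$$
E\{(\partial_\mu L)^2\mid x,s\}=\frac1{2\pi\sqrt{m^2-q^2}}\exp\left\{-\frac{(s\eta+m/2)^2}{m+q}\right\}.
$$
For $m\ge1$ and $|\eta|\le b$, the variance factor is therefore
$$
\frac m{\sqrt{m^2-q^2}}\exp\left\{\frac{mq}{4(m+q)}\right\},
$$
up to a factor bounded above and below by positive constants depending only on $b$. With $m=q_k+1$ and $q=rq_k$, we get $\log V/q\to1/\{4(1+r)\}$ for every $0<r\le1$. The case $r=1$ verifies the hypothesis, and the cases $r<1$ give equality in (4.2). $\square$
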